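\documentclass[runningheads]{llncs}

\usepackage{amssymb,amsmath}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\sR}{{}^*\mathbb{R}}
\newcommand{\sZ}{{}^*\mathbb{Z}}
\newcommand{\sV}{{}^*V}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\re}{Re}

\begin{document}
\mainmatter
\title{Mixed-integer convex representability of complements of linear recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complements of linear recurrences}
\institute{}
\maketitle

\begin{abstract}
We ask which infinite sets of integers a mixed-integer convex formulation can exclude while keeping every other integer feasible. We answer this for the set of values of any integer linear recurrence with distinct characteristic roots, with no rationality assumption on the formulation. The problem reduces to unbounded nondegenerate recurrences, and the values of such a recurrence can be excluded if and only if one of its roots is an algebraic unit other than a root of unity. For example, with $F_n$ the Fibonacci numbers, one can exclude the numbers $F_n$ and the numbers $2^n+F_n$, but not the numbers $2^n$ or the numbers $2^nF_n$.
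\end{abstract}

\section{Introduction}

Jeroslow and Lowe~\cite{JL} described the sets that can be modeled by mixed-integer linear constraints with rational data. Lubin, Zadik and Vielma~\cite{LZV} began the corresponding study for mixed-integer convex programming (MICP), using subsets of the natural numbers as a test case. They showed that under a rationality condition the representable subsets are eventually periodic, and that without it they need not be. They also proved, by their \textit{midpoint lemma}, that no MICP formulation describes the primes.

Here we look at sparse sets from the other side, and ask when one can be \textit{forbidden}. Finitely many values of an integer variable can always be forbidden by a disjunction. A rational formulation cannot forbid infinitely many natural numbers without forbidding a whole arithmetic progression. Yet two conic constraints suffice to forbid exactly the Fibonacci numbers (Example~\ref{ex:fib}). We determine which linear recurrences with distinct roots share this property. The answer depends on the arithmetic of the roots and not on their size: a single unit root is enough, even a small one, and without one no formulation exists. Recurrences with repeated roots are not treated.

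We know of no earlier work on this question. Later work on representability has addressed periodicity, shapes and recession cones~\cite{LVZ,ZLV}. Xu, Wei and Yu~\cite{XWY} recently characterized the compact representable sets, but their result places no restriction on sets of integers. The closest results concern another class, the zero sets of generalized polynomials. Byszewski and Konieczny~\cite{BK1,BK2} showed that this class contains all sufficiently sparse sets, as well as the value sets of recurrences defined by Salem numbers and by certain quadratic and cubic Pisot units. Konieczny~\cite{Kon} showed that it does not contain the set of powers of an integer $k\ge2$. Each of these recurrences has exactly one root outside the unit circle. Our characterization needs no such assumption, and it allows reducible recurrences.

Section~\ref{sec:prelim} gives definitions and two examples. In Section~\ref{sec:main} we state the characterization and derive it from two propositions. Section~\ref{sec:cap} gives a sufficient condition for a set to have a representable complement, and Section~\ref{sec:pos} verifies it for recurrences with a unit root. In Section~\ref{sec:neg} we prove the negative half, which the midpoint lemma does not give even for the powers of two.

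\section{Preliminaries}\label{sec:prelim}

Throughout, $\N=\{0,1,2,\ldots\}$. For a real number $t$, $\{t\}$ is its fractional part and $\|t\|$ is its distance to $\Z$. We write $a\ll b$ for $a=O(b)$.

\begin{definition}[\cite{LZV}]
A set $S\subseteq\R^n$ is \textbf{MICP representable} if there is a closed convex set $M\subseteq\R^{n+m+d}$ such that $x\in S$ exactly when $(x,y,z)\in M$ for some $y\in\R^m$ and $z\in\Z^d$.
\end{definition}

\begin{definition}
A set $E\subseteq\Z$ is \textbf{removable} if $\Z\setminus E$ is MICP representable.
\end{definition}

Finite unions and intersections of representable sets are representable~\cite{LVZ}. Hence finite unions of removable sets are removable. Removability is also unaffected by changing finitely many elements, by translation, and by multiplication by a nonzero integer. A set $E\subseteq\N$ is removable if and only if $\N\setminus E$ is representable.

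\begin{definition}
A \textbf{power sum} is a sequence of integers
\[
u_n=\sum\nolimits_{i=1}^r c_i\beta_i^n,\qquad n\in\N,
\]
where the $c_i$ and the \textbf{roots} $\beta_i$ are nonzero complex numbers and the roots are distinct. It is \textbf{nondegenerate} if no ratio $\beta_i/\beta_j$ with $i\ne j$ is a root of unity. It is \textbf{pure} if in addition $r\ge1$ and no $\beta_i$ is a root of unity.
\end{definition}

Power sums are the integer linear recurrences with distinct nonzero characteristic roots. The $c_i$ are algebraic, and the polynomial $f(T)=\prod_i(T-\beta_i)$ has integer coefficients~\cite{EPSW}. A root $\beta_i$ is a \textit{unit} if $1/\beta_i$ is also an algebraic integer. Splitting the indices into residue classes turns any power sum into finitely many nondegenerate ones, and those that are bounded take finitely many values. So it suffices to consider finite unions of value sets of unbounded nondegenerate power sums.

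\subsection{Fibonacci numbers and powers of two}

\begin{example}\label{ex:fib}
Let $\varphi$ be the golden ratio. A positive integer $x$ is a Fibonacci number if and only if $\|\varphi x\|<1/x$~\cite{Mob}. The other positive integers are therefore described by the convex constraints
\[
x\ge1,\qquad x(\varphi x-z)\ge1,\qquad x(z+1-\varphi x)\ge1,\qquad x,z\in\Z .
\]
\end{example}

The midpoint lemma~\cite{LZV} says that $S$ is not representable if it has an infinite subset no two distinct points of which have their midpoint in $S$.

\begin{example}\label{ex:two}
Let $S=\N\setminus\{2^n:n\in\N\}$. Color each positive element of $S$ by its parity and by its odd part modulo $4$. If two distinct positive integers have midpoint $2^n$, then their odd parts add up to a multiple of $4$, so their colors differ. Hence two elements of the same color have their midpoint in $S$, and the midpoint lemma does not apply. We will see that $S$ is nevertheless not representable.
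\end{example}

\section{A characterization of removable recurrences}\label{sec:main}

The characterization rests on the following three statements. We prove the propositions in Sections~\ref{sec:pos} and~\ref{sec:neg} and the lemma in the appendix.

\begin{proposition}\label{prop:pos}
If some root of a pure power sum $v$ is a unit, then every subset of $\{v_n:n\in\N\}$ is removable.
\end{proposition}

For a pure power sum $v$ with polynomial $f$, let $V=\R[T]/(f)$ and let $\Gamma\subseteq V$ be the subring generated by $T$ and $T^{-1}$. For $x\in V$ put
\[
(xv)_n=\sum\nolimits_i c_i\,x(\beta_i)\,\beta_i^n .
\]
Then $(T^jv)_n=v_{n+j}$. So for $\gamma\in\Gamma$ the number $(\gamma v)_n$ is an integer once $n$ is large.

\begin{proposition}\label{prop:neg}
Let $v$ be a pure power sum with no unit root, and let $\Omega\subseteq V$ be open and dense with $T\Omega=\Omega$. Let $S\subseteq\Z$ be MICP representable. Suppose that for each $\gamma\in\Gamma\cap\Omega$ we have $(\gamma v)_n\in S$ for all large $n$. Then $v_n\in S$ for some $n$.
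\end{proposition}

\begin{lemma}\label{lem:coincide}
Let $v,v'$ be pure power sums, where $v$ has no unit root, and let $b\in\Z$. There is an open dense set $\Omega\subseteq V$ with $T\Omega=\Omega$ such that, for each $\gamma\in\Gamma\cap\Omega$, only finitely many $n$ satisfy $(\gamma v)_n\in\{b+v'_m:m\in\N\}$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $E$ be the union of the value sets of finitely many unbounded nondegenerate power sums. The following are equivalent.
\begin{itemize}
\item[(a)] $\Z\setminus E$ is MICP representable.
\item[(b)] $\Z\setminus E'$ is MICP representable for every $E'\subseteq E$.
\item[(c)] Each of the power sums has a root that is a unit and not a root of unity.
\end{itemize}
\end{theorem}

\begin{proof}
At most one root of a nondegenerate power sum $u$ is a root of unity. Its conjugates are roots too, so it is $\pm1$. Hence each of $u_{2n}$ and $u_{2n+1}$ is a rational constant plus a rational multiple of a pure power sum, whose roots are the squares of the other roots of $u$. After multiplying $E$ by a common denominator, we may assume that it is a finite union of sets $\{b_i+v^{(i)}_n:n\in\N\}$ with $b_i\in\Z$ and $v^{(i)}$ pure. Condition (c) then says that each $v^{(i)}$ has a unit root.

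Proposition~\ref{prop:pos} shows that (c) implies (b), and (b) clearly implies (a). Suppose that (a) holds and that $v=v^{(1)}$ has no unit root. Translate $E$ so that $b_1=0$. Let $\Omega$ be the intersection of the sets given by Lemma~\ref{lem:coincide} for the pairs $(v^{(i)},b_i)$. Proposition~\ref{prop:neg}, applied to $S=\Z\setminus E$, gives $v_n\notin E$ for some $n$. This is a contradiction.\qed
\end{proof}

\begin{example}
The value sets of $2^n$, $2^n+3^n$, $2^nF_n$ and $\re\big((1+2i)^n\big)$ are not removable. Those of $2^n+F_n$ and $F_{2n}+F_n$ are removable. So is the value set of any integer solution of $u_{n+3}=3u_{n+1}+u_n$, a recurrence with two roots outside the unit circle.
\end{example}

\begin{remark}
The formulations we construct use real coefficients and infinitely many linear inequalities. We make no claim that they can be taken semialgebraic, as in Example~\ref{ex:fib}. The negative results apply to all formulations.
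\end{remark}

\section{A sufficient condition for removability}\label{sec:cap}

Lift each positive integer $x$ to the point $(x,\{x\alpha_1\},\ldots,\{x\alpha_k\})$. We call the real numbers $\alpha_i$ \textit{frequencies}. Vertices of the convex hull of the lifted points can be deleted at will. The next lemma shows that it is enough for the points we wish to delete to lie very close to the boundary, in disjoint caps.

\begin{lemma}\label{lem:cap}
\textbf{(The cap lemma)} Let $E$ be a set of positive integers, $\alpha\in\R^k$ and $0<c\le1$. Suppose that for each $u\in E$ there is a function $\Phi_u(x)$, affine in $(x,\{x\alpha_1\},\ldots,\{x\alpha_k\})$, such that
\begin{itemize}
\item[(i)] $\Phi_u(u)\le u^{-c}$, and $\Phi_u(x)\ge-u^{-c}$ for all integers $x\ge1$;
\item[(ii)] the caps $D_u=\{x\in\Z:x\ge1,\ \Phi_u(x)<1/2\}$ are pairwise disjoint, and $D_u\subseteq[1,u^{1/c}]$.
\end{itemize}
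Then every subset of $E$ is removable.
\end{lemma}

\begin{proof}
The hypotheses pass to subsets, so we need only treat $E$. We may assume that all its elements are large. Fix an integer $s>4/c^2$. By the Borel--Cantelli lemma there is $\theta\in\R^s$ with $\max_i\|m\theta_i\|\gg m^{-2/s}$ for all $m\ge1$. So for $x\in D_u\setminus\{u\}$ there are an index $i$ and a sign with
\begin{equation}\label{eq:tilt}
\pm(\{x\theta_i\}-\{u\theta_i\})\ge u^{-c/2}.
\end{equation}
Let $S_{i,\pm}$ be the set of positive integers $x$ such that
\begin{equation}\label{eq:cuts}
\Phi_u(x)\pm\tfrac14(\{x\theta_i\}-\{u\theta_i\})\ge2u^{-c}\qquad\text{for all }u\in E .
\end{equation}
This set is representable. Indeed, the inequalities are linear in $x$ and the fractional parts, and a fractional part $y=\{x\omega\}$ is modeled by
\[
y=x\omega-z,\qquad z\in\Z,\qquad y,t\ge0,\qquad (1-y)t\ge1 .
\]

Each $u\in E$ violates its own inequality in~\eqref{eq:cuts}. A positive integer outside $D_u$ satisfies that inequality for all $i$ and both signs. A positive integer outside $E$ lies in at most one cap $D_u$, and it satisfies the corresponding inequality when $i$ and the sign are as in~\eqref{eq:tilt}. So the union of the sets $S_{i,\pm}$ is the set of positive integers outside $E$.\qed
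\end{proof}

\section{Proof of Proposition~\ref{prop:pos}}\label{sec:pos}

In Example~\ref{ex:fib} one frequency serves the entire sequence. In general we tune a set of frequencies to one block of consecutive terms, retune it to a much later block, and let finitely many such sets take turns. The retuning is a nested interval construction of the kind used for very sparse sets in~\cite{BK1}.

In this section $|\cdot|$ is the maximum norm, and vectors in $\Z^r$ are indexed by $0,\ldots,r-1$. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:short}
Let $v$ be a pure power sum with $r$ roots. There is $c_0>0$ such that for all large $n$ and all nonzero $a\in\Z^r$,
\[
\max\Big(|a|,\ \Big|\sum\nolimits_i a_iv_{n+i}\Big|\Big)\ge\exp(c_0n).
\]
\end{lemma}

\begin{lemma}\label{lem:freq}
Given $r$ and $C$, there is $k$ such that the following holds for all large integers $B$, with $\eta=B^{-2r-16}$. Let $g\in\Z^r$ satisfy $|g|\le B^C$ and
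\begin{equation}\label{eq:proper}
\max(|a|,|a\cdot g|)\ge B^{2r+18}\qquad\text{for all nonzero }a\in\Z^r .
\end{equation}
\begin{itemize}
\item[(i)] For $t\in\R^r$, every interval of length $1/B$ has a closed subinterval of length $\eta/|g|$ on which $\alpha g\equiv t+O(\eta)\pmod{\Z^r}$.
\item[(ii)] Any $k$ intervals of length $1/B$ have closed subintervals of length $\eta/|g|$ with the following property. If $\alpha_1,\ldots,\alpha_k$ are taken from the respective subintervals, then $\alpha_sg\equiv O(\eta)\pmod{\Z^r}$ for all $s$, and every integer $x$ with
\[
|x|\le B^3|g|\qquad\text{and}\qquad\max\nolimits_s\|x\alpha_s\|\le B^3\eta
\]
equals $a\cdot g$ for some $a\in\Z^r$ with $|a|\le B^{r+5}$.
\end{itemize}
The implied constants depend only on $r$.
\end{lemma}

We also need a version of the classical fact that totally positive units are vertices of the Klein polyhedron of a totally real field.

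\begin{lemma}\label{lem:trace}
Let $\K$ be a number field of degree $\nu$. There is $\kappa\in(0,1)$ with the following property. If $\xi\in\K$ is a nonzero algebraic integer and $|\arg\sigma(\xi)|\le\kappa$ for all embeddings $\sigma:\K\to\mathbb{C}$, then $\xi=1$ or $\Tr\xi\ge\nu+1$.
\end{lemma}

\begin{proof}
If all the arguments lie in $[-1,1]$ and $\Tr\xi\le\nu$, then $\sum_\sigma|\sigma(\xi)|\le2\nu$. This leaves finitely many $\xi$, and for small $\kappa$ only totally positive ones remain. These have norm at least $1$, so the arithmetic--geometric mean inequality gives $\xi=1$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:pos}]
We treat the positive values of $v$; the negative ones follow by considering $-v$. Let $\beta$ be a unit root, and take $\nu$ and $\kappa$ from Lemma~\ref{lem:trace} for $\K=\Q(\beta)$. For $a\in\Z^r$ write $a(\beta)=\sum_ia_i\beta^i$. Implied constants depend only on $v$.

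\paragraph{Blocks.}
For large $n$ put
\[
B=\lfloor\exp(c_0n/(2r+18))\rfloor,\qquad \delta=B^{-r-8},\qquad \eta=\delta^2,
\]
and let $g=(v_n,\ldots,v_{n+r-1})$. Then \eqref{eq:proper} holds by Lemma~\ref{lem:short}, and $|g|\le B^C$ for a constant $C$. Let $h_j\in\Z^r$ be the coefficient vector of $T^j$ modulo $f$, so that $v_{n+j}=h_j\cdot g$ and $h_j(\beta)=\beta^j$. There is a constant $\varepsilon>0$ such that for $0\le j\le\varepsilon n$ we have $|h_j|\le B$ and $1/B\le|\sigma(\beta^j)|\le B$ for all $\sigma$. The corresponding terms $v_{n+j}$ form the \textit{block} at $n$.

Fix a finite set $Z$ on the unit circle that meets every arc of length $\kappa/2$. For each embedding $\sigma$, each $\zeta\in Z$, each index $i$ and each sign, consider the linear form
\[
L(a)=\re\big(\zeta\,\sigma(a(\beta))\big)\pm B^{-3}a_i .
\]
We use one frequency $\alpha_L$ for each label $(\sigma,\zeta,i,\pm)$, together with $\pm\alpha_1,\ldots,\pm\alpha_k$, where $k$ comes from Lemma~\ref{lem:freq}. Their number does not depend on $n$. Call them \textit{tuned} to the block if $\alpha_1,\ldots,\alpha_k$ satisfy the conclusions of Lemma~\ref{lem:freq}(ii) and
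\begin{equation}\label{eq:decode}
(a\cdot g)\,\alpha_L\equiv\delta L(a)+O(\eta|a|)\pmod 1\qquad\text{for all $L$ and all }a\in\Z^r .
\end{equation}
By Lemma~\ref{lem:freq}, any intervals of length $1/B$ for the $\alpha_L$ and the $\alpha_s$ contain closed subintervals of length $B^{-C-2r-16}$ on which they are tuned.

\paragraph{The function $\Phi_u$.}
Suppose the frequencies are tuned, and let $u=v_{n+j}>0$ be in the block. For each $\sigma$ choose $\zeta',\zeta''\in Z$ such that $\arg(\zeta'\sigma(\beta^j))$ and $-\arg(\zeta''\sigma(\beta^j))$ lie in $[\pi/2-\kappa,\ \pi/2-\kappa/2]$. Then $1/\sigma(\beta^j)$ is a positive combination of $\zeta'$ and $\zeta''$, with both coefficients of order $1/|\sigma(\beta^j)|$. Let $\mathcal L$ consist of the forms belonging to the chosen pairs $(\sigma,\zeta)$, with all indices and both signs. Averaging over indices and signs gives
\begin{equation}\label{eq:trace}
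\Tr\big(a(\beta)\beta^{-j}\big)=\sum\nolimits_{L\in\mathcal L}w_LL(a),\qquad\text{where }1/B\ll w_L\ll B .
\end{equation}
Choose signs $\epsilon_s$ with $\{\epsilon_su\alpha_s\}=\|u\alpha_s\|$, and define
\[
\Phi_u(x)=\frac1\delta\sum_{L\in\mathcal L}w_L\{x\alpha_L\}-\nu
+(\nu+1)\bigg(\frac{x}{B^3|g|}+\frac1{B^3\eta}\sum_{s=1}^k\{\epsilon_sx\alpha_s\}\bigg).
\]
For $L\in\mathcal L$ we have $1/B\ll L(h_j)\ll B$. So \eqref{eq:decode} gives $\{u\alpha_L\}=\delta L(h_j)+O(\eta B)$. Also $u\ll B|g|$ and $\|u\alpha_s\|\ll B\eta$. With~\eqref{eq:trace} we obtain $\Phi_u(u)=O(B^{-2})$.

Now let $x\ge1$ be an integer with $\Phi_u(x)<1/2$. The expression in large parentheses is less than $1$, so $x\le B^3|g|$ and $x=a\cdot g$ with $0<|a|\le B^{r+5}$. For $L\in\mathcal L$ we have $\{x\alpha_L\}\ll\delta B$, and the right side of~\eqref{eq:decode} is $O(B^{-3})$. These two small numbers are congruent modulo $1$, so they are equal:
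\begin{equation}\label{eq:equal}
0\le\{x\alpha_L\}=\delta L(a)+O(\eta|a|).
\end{equation}
Take the index and sign for which $\pm a_i=-|a|$. For every chosen pair $(\sigma,\zeta)$ we get
\[
\re\big(\zeta\,\sigma(a(\beta))\big)\ge\big(B^{-3}-O(\delta)\big)|a|>0 .
\]
By the choice of $\zeta'$ and $\zeta''$, the number $\xi=a(\beta)\beta^{-j}$ is nonzero and all its conjugates have arguments in $[-\kappa,\kappa]$. It is an algebraic integer because $\beta$ is a unit. By~\eqref{eq:trace} and~\eqref{eq:equal},
\[
\Phi_u(x)\ge\Tr\xi-\nu-O(B^{-2}).
\]
Lemma~\ref{lem:trace} now gives $a(\beta)=\beta^j$ and $\Phi_u(x)\ge-O(B^{-2})$.

By~\eqref{eq:proper}, $x$ determines $a$, and $x\ge B$. The powers $\beta^j$ are distinct, so the caps of one block are pairwise disjoint. They lie in $[B,B^{C+3}]$, and $u\in D_u$. Thus the bounds in the cap lemma hold with $c=1/(C+3)$.

\paragraph{Taking turns.}
Choose $n_0$ large and put $n_{i+1}=\lfloor(1+\varepsilon)n_i\rfloor$. The blocks at the $n_i$ contain all but finitely many terms. Let $B_i$ be their parameters. There is a constant $m$ with $B_{i+m}\ge B_i^{C+2r+16}$ for all $i$.

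Fix a residue class of $i$ modulo $m$. The subintervals obtained by tuning to block $i$ have length at least $1/B_{i+m}$, so we can tune to block $i+m$ inside them. These nested closed intervals yield frequencies tuned to all blocks of the class at once. Caps from different blocks of the class are disjoint, since $B_{i+m}>B_i^{C+3}$. So the cap lemma applies to the positive values in each of the $m$ classes, and the proposition follows by taking unions.\qed
\end{proof}

\section{Proof of Proposition~\ref{prop:neg}}\label{sec:neg}

Suppose that $S$ contains no $v_n$. We pass to a limit in $n$, in which $(\gamma v)_n$ becomes the point $\gamma\in V$ and the missing values become the points $T^j$, $j\in\Z$. From the formulation we extract finitely many convex sets that account for the points near the origin. A recurrence argument shows that they account for all points, and then that one of them has a missing point in its interior.

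Limits along ultrafilters were used for powers of an integer in~\cite{Kon}. The flatness theorem was used to separate bounded from unbounded integer directions of a formulation in~\cite{XWY}. Our last step is in the spirit of the theorem that the complement of a finite union of convex sets has finitely many isolated points~\cite{LM,KP}.

The absence of unit roots has two consequences. First, $\Gamma$ is dense in $V$. Indeed, the linear forms that are integral on $\Gamma$ form a discrete group on which $T$ acts invertibly. The eigenvalues of this action would be unit roots of $f$, so the group is zero, and Kronecker's theorem applies. Second, no root has modulus $1$, since otherwise $1/\beta=\bar\beta$ would be an algebraic integer.

We write $V$ as an orthogonal sum of copies of $\R$ and $\mathbb{C}$, on each of which $T$ is multiplication by a root. Let $|\cdot|$ be the resulting Euclidean norm, and put $|x|_j=|T^{-j}x|$.

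\subsection{Components at the origin}

For each $x\in S$ fix a vector $z(x)\in\Z^d$ that is feasible with $x$ in a given formulation of $S$. Let $p$ be a nonprincipal ultrafilter on $\N$, and let $\sR$, $\sZ$ and $\sV$ be the ultrapowers. We use \L o\'s's theorem and countable saturation: countably many first-order conditions have a common solution if any finitely many of them do. The standard part of a finite element is denoted by $\st$. In $\sV\times\sR^d$, convex hulls and affine subspaces are taken over $\sR$, and ``integral'' refers to $\sZ$.

The \textit{lift} of $\gamma\in\Gamma\cap\Omega$ is the point $(\gamma,z)\in\sV\times\sZ^d$, where $z$ is the class of the sequence $z((\gamma v)_n)$. The map $x\mapsto(xv)_n$ is linear, the formulation is convex, and $v_{n+j}\notin S$. Therefore
\begin{equation}\label{eq:holes}
\text{no point $(T^j,z)$ with $z$ integral is a convex combination of lifts.}
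\end{equation}

Finite unions of affine subspaces satisfy the descending chain condition. So there is a smallest such union containing the lifts with $|\gamma|<\varepsilon$, and it is the same for all small real $\varepsilon>0$. We call its maximal subspaces the \textit{components}. By minimality, for each component $A$ and each real $\varepsilon>0$,
\begin{equation}\label{eq:irred}
\begin{gathered}
\text{the lifts in $A$ with $|\gamma|<\varepsilon$ are not covered by}\\
\text{finitely many proper affine subspaces of $A$.}
\end{gathered}
\end{equation}
In particular $A$ is spanned by lifts. Call $A$ \textit{full} if it projects onto $\sV$. If it is not full, its lifts lie over a proper affine subspace of $V$.

Let $A$ be full. After a unimodular change of coordinates we have $z=(z',z'')$ and $A=\{z''=g(x)\}$ with $g$ affine. Let $\Gamma_A$ be the set of $\gamma\in\Gamma$ for which $g(\gamma)$ is integral. It contains an affine basis of $V$. So for every $\gamma\in\Gamma$, some ordinary positive integer multiple of $g(\gamma)$ is integral. Hence $\Gamma_A$ is the zero set of the map $\chi'_A(\gamma)=\st(g(\gamma)\bmod1)$. This map is a homomorphism into a torus plus a constant, so $\Gamma_A$ is a coset of a subgroup of $\Gamma$.

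Let $M_A$ be the convex hull of the lifts in $A$. Call an integral vector $w$ \textit{thin} if there are an affine function $\ell:\sV\to\sR$ and a real number $C$ with
\begin{equation}\label{eq:thin}
|w\cdot z'-\ell(x)|\le C\qquad\text{on }M_A\cap\{|x|\le1\}.
\end{equation}
Since $M_A$ has points with $|x|<1/2$, convexity then gives a bound $O(1+|x|)$ on all of $M_A$. So thinness does not depend on the norm.

Take a maximal family of thin vectors that is linearly independent over $\sR$, and let $k_A$ be its size. The integral vectors in its span have a basis whose members are combinations of the family with coefficients in $[-1,1]$, and so are thin. Thus we may assume that the family selects the first $k_A$ coordinates of $z'$. Let $\ell$ be the vector of corresponding affine functions. Put
\begin{gather*}
y=(z'_1,\ldots,z'_{k_A})-\ell(x),\qquad \chi_A(\gamma)=-\st(\ell(\gamma)\bmod1),\\
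\Lambda_A=\{(\gamma,y)\in\Gamma\times\R^{k_A}: y\equiv\chi_A(\gamma)\bmod \Z^{k_A}\}.
\end{gather*}
The set $\Lambda_A$ is a coset of a subgroup. It contains the point $(\gamma,\st y)$ for each lift in $A$. Let $K_A\subseteq V\times\R^{k_A}$ be the closed convex hull of these points. On $K_A$ we have $|y|=O(1+|x|)$. So the \textit{window} $W_A=\{y:(0,y)\in K_A\}$ is compact, convex and nonempty.

\begin{lemma}\label{lem:chart}
Let $A$ be a full component.
\begin{itemize}
\item[(i)] $\Lambda_A$ is dense in $V\times\R^{k_A}$.
\item[(ii)] No point $(T^j,y)\in\Lambda_A$ with $T^j\in\Gamma_A$ lies in the interior of $K_A$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $k=k_A$.

(i) Otherwise some nonzero form $\lambda(x)+\xi\cdot y$ is constant modulo $1$ on $\Lambda_A$. Here $\xi\in\Z^k$, and $\xi\ne0$ because $\Gamma$ is dense. The form takes finitely many values at the points coming from lifts in $A$ with $|\gamma|<1$. On each level set, the integer $\xi\cdot(z'_1,\ldots,z'_k)$ differs infinitesimally from a fixed affine function of $\gamma$. So any affine dependence among these $\gamma$, with coefficients in $\Z$, holds exactly for these integers. They are therefore given by an affine function of $\gamma$. Each level set thus lies in a proper affine subspace of $A$, contrary to~\eqref{eq:irred}.

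(ii) By saturation and the maximality of $k$, for every real $C$ there is a finite set $X$ of lifts in $A$ such that
\begin{equation}\label{eq:wide}
\begin{gathered}
\text{no integral $w$ outside the span of the first $k$ unit vectors}\\
\text{satisfies \eqref{eq:thin}, for any $\ell$, with $\conv X$ in place of $M_A$.}
\end{gathered}
\end{equation}
Suppose that $(T^j,y_0)$ is a point as in (ii) and is interior to $K_A$. Change $y_0$ infinitesimally so that $y_0+\ell(T^j)$ is integral, and call the resulting point $a$. Let $P_X$ be the projection of $\conv X$ to the coordinates $(x,y)$. There are real numbers $\eta,R>0$ such that, for all sufficiently large finite $X$, the polytope $P_X$ contains the ball of radius $\eta$ about $a$, and $P_X\cap\{|x|\le1\}$ lies within distance $R$ of $a$.

Over $a$, the coordinates $z'_1,\ldots,z'_k$ and $z''$ are integral. By~\eqref{eq:holes} there must be further coordinates, and in these the fiber of $\conv X$ over $a$ has no integral point. By the flatness theorem (see~\cite{KL}), a polytope without integral points has width at most $\omega$ in some nonzero integral direction $w'$, where $\omega$ depends only on the dimension.

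Let $\psi_-$ and $\psi_+$ be the functions on $P_X$ that give the minimum and maximum of $w'\cdot z'$ on the fibers. Let $\ell'$ be an affine function supporting the convex function $\psi_-$ at $a$. Then $\psi_+-\ell'$ is concave, nonnegative, and at most $\omega$ at $a$. Hence it is at most $(1+R/\eta)\omega$ within distance $R$ of $a$. So
\[
0\le w'\cdot z'-\ell'(x,y)\le(1+R/\eta)\omega\qquad\text{on }\conv X\cap\{|x|\le1\}.
\]
Round the coefficients of $y$ in $\ell'$ to elements of $\sZ$. As $y$ is bounded on this set, the expression changes by a bounded amount. It now has the form in~\eqref{eq:thin}, with $w$ outside the span of the first $k$ unit vectors and with a bound independent of $X$. This contradicts~\eqref{eq:wide}.\qed
\end{proof}

\subsection{Cells}

Let $N\ge1$ be least such that every $\Gamma_A$ of finite index is a union of cosets of $N\Gamma$, and put $\Gamma'=1+N\Gamma$. The ring $\Gamma/N\Gamma$ is finite, because $\Gamma$ is torsion-free of rank $r$. So there is $q\ge1$ with $T^q\in\Gamma'$. Lemma~\ref{lem:chart}(i) remains true when $\gamma$ is restricted to $\Gamma'$, since $N$ times a dense subgroup of a vector space is dense.

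Call a full component \textit{essential} if $\Gamma'\subseteq\Gamma_A$ and $W_A$ has nonempty interior in $\R^{k_A}$. Let $k$ be the sum of $k_A$ over the essential components, and put
\[
\Lambda=\{(\gamma,(y_A)_A)\in\Gamma'\times\R^k:(\gamma,y_A)\in\Lambda_A\text{ for all essential }A\}.
\]
Its closure $G$ is a coset of a closed subgroup of $V\times\R^k$ that contains $\Z^k$. So $G$ is a locally finite union of translates of a linear subspace $Y$. We call these translates \textit{sheets}. By density and the compactness of $\R^k/\Z^k$, the set $G$ projects onto $V$ and onto each $V\times\R^{k_A}$. As there are countably many sheets, each sheet does so too.

For $A$ essential, $m\in\Z^{k_A}$ and $t\ge0$, define the \textit{$t$-cell}
\[
C^t_{A,m}=\big\{(x,y)\in G:(x,y_A+m)\in K_A+\big(\{0\}\times t(W_A-W_A)\big)\big\}.
\]
For fixed $t$ these form a locally finite family of closed sets, permuted by $\Z^k$. Each meets every sheet in a convex set. For rational $\delta\in(0,1]$ and integers $R\ge1$ we define two quantities.
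\begin{itemize}
\item $\rho_\delta(p)$ is the infimum of $|x|$ over the points $(x,y)\in G$ that lie in no $\delta$-cell. It is $\infty$ if there are none.
\item $\tau_R(p)$ is the least integer $t\ge1$ with the following property. Whenever a sheet and some $1$-cells have a common point with $|x|\le R$, that sheet and the corresponding $t$-cells have a common point with $x=0$.
\end{itemize}
The number $\tau_R(p)$ is finite. Indeed, from a point with $|x|\le R$ we can reach $x=0$ by a bounded move within the sheet. After this move the vectors $y_A+m$ in question are still bounded, and each $W_A-W_A$ is a neighborhood of $0$.

\begin{lemma}\label{lem:near}
We have $\rho_\delta(p)>0$.
\end{lemma}

\begin{proof}
Let $G^+$ be the closure, in the product of $V$ with a torus, of the points $(\gamma,(\chi_A(\gamma),\chi'_A(\gamma))_A)$, where $\gamma\in\Gamma'$ and $A$ runs over all full components. It is a coset of a closed subgroup and projects onto $V$, so it has finitely many connected components. Let $H_A\subseteq G^+$ be the closed set on which $\chi'_A=0$ and $(x,\chi_A)$ lies in the image of $K_A$.

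Consider the $\gamma\in\Gamma'\cap\Omega$ outside the projections of the components that are not full. They give a dense subset of $G^+$. So for small $\varepsilon$, the sets $H_A$ with $\Gamma_A\cap\Gamma'\ne\emptyset$ cover $G^+\cap\{|x|<\varepsilon\}$. If $\Gamma_A$ has infinite index, then $\chi'_A$ is nonconstant on every connected component of $G^+$. In that case $H_A$ is nowhere dense and can be dropped from the cover. The remaining components satisfy $\Gamma'\subseteq\Gamma_A$.

Let $H$ be the union of the remaining $H_A$ for which $W_A$ has empty interior. By Lemma~\ref{lem:chart}(i), the fiber of $G^+$ over $0$ projects onto each $\R^{k_A}/\Z^{k_A}$. So $H$ is nowhere dense in this fiber. Each point of the fiber can therefore be moved off $H$ by an arbitrarily small translation of $G^+$ that preserves $x$. The same translation moves a neighborhood of the point off $H$.

The fiber is compact. So once $|x|$ is small enough, every point of $G^+$ is within any prescribed distance of a point with the same $x$ that lies in some $H_A$ with $A$ essential. Since $G^+$ projects onto $G/\Z^k$, the lemma follows.\qed
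\end{proof}

The next lemma is proved in the appendix. The space of nonprincipal ultrafilters carries its usual compact topology.

\begin{lemma}\label{lem:borel}
The quantities $\rho_\delta(p)$ and $\tau_R(p)$ do not depend on the choices of coordinates, thin vectors and functions $\ell$. They are Borel functions of $p$.
\end{lemma}

Let $p+j$ be the shift of $p$ by $j\in\Z$. Since $(\gamma v)_{n+j}=(T^j\gamma v)_n$, multiplication by $T^j$ carries the lifts for $p+j$ to the lifts for $p$. When $q$ divides $j$ it also preserves $\Gamma'$. Hence for $j\in q\Z$, the quantities $\rho_\delta(p+j)$ and $\tau_R(p+j)$ are obtained from the sheets and cells for $p$ by using $|\cdot|_j$ in place of $|\cdot|$.

\subsection{Recurrence}

We now choose $p$. Let $\mathcal X$ be a minimal nonempty closed shift-invariant set of nonprincipal ultrafilters. Consider the countably many subsets of $\mathcal X$ defined by finitely many rational bounds on the functions $\rho_\delta$ and $\tau_R$. Each is Borel, so it differs from an open subset of $\mathcal X$ by a meager set. By Baire's theorem we can take $p\in\mathcal X$ outside all shifts of these meager sets.

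By minimality, the set of $j\in\Z$ for which $p+j$ lies in a given neighborhood of $p$ is \textit{syndetic}, that is, it meets every sufficiently long interval. The neighborhood may be chosen to prescribe the residue class modulo $q$, which forces $q\mid j$. Therefore
\begin{equation}\label{eq:rec}
\begin{gathered}
\text{finitely many rational bounds on the $\rho_\delta$ and $\tau_R$ that hold at $p$}\\
\text{also hold at $p+j$ for a syndetic set of $j\in q\Z$.}
\end{gathered}
\end{equation}

For $0\le\delta\le1$, the \textit{$\delta$-pattern} of a point of $G$ consists of its sheet and the labels $(A,m)$ of the $\delta$-cells containing it. Suppose that $J\subseteq q\Z$ and that, for $j\in J$, we have $\tau_R(p+j)\le t$ and points $P_j=(x_j,y_j)\in G$ with $|x_j|_j\le R$. Then
\begin{equation}\label{eq:patterns}
\begin{gathered}
\text{after translating each $P_j$ by a vector of $\Z^k$,}\\
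\text{the points $P_j$ have only finitely many $\delta$-patterns.}
\end{gathered}
\end{equation}
To see this, translate so that the common point in the definition of $\tau_R(p+j)$ lies in $\{0\}\times[0,1]^k$. That compact set meets finitely many sheets and finitely many $t$-cells.

\begin{lemma}\label{lem:cover}
The $0$-cells cover $G$.
\end{lemma}

\begin{proof}
By closedness and local finiteness, it suffices to show that $\rho_\delta(p)=\infty$ for every $\delta$. Suppose instead that the set $U$ of points of $G$ in no $\delta$-cell is nonempty. By Lemma~\ref{lem:near} and~\eqref{eq:rec}, there are $R$, $t$ and an infinite set $J\subseteq q\Z$ such that
\[
1/R\le\rho_\delta(p+j)\le R\quad\text{and}\quad\tau_R(p+j)\le t\qquad\text{for }j\in J.
\]
Let $P_j=(x_j,y_j)$ minimize $|x|_j$ on the closure $\overline U$. The minimum exists because $U$ is invariant under $\Z^k$. Let $x_{j,i}$ be the coordinates of $x_j$ in the summands of $V$, with $\beta_i$ the corresponding roots. By~\eqref{eq:patterns} and the pigeonhole principle, we may shrink $J$ to an infinite set on which
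\begin{itemize}
\item all the $P_j$ have the same $\delta$-pattern;
\item for each $i$, the nonzero $x_{j,i}$ make angles of at most $\pi/3$ with each other;
\item for one fixed $i$, $|\beta_i|^{-j}|x_{j,i}|\ge1/(R\sqrt r)$ for all $j$.
\end{itemize}
For this $i$ and all $j,j'\in J$, the inner product belonging to $|\cdot|_j$ satisfies
\[
\langle x_j,x_{j'}\rangle_j\ge|\beta_i|^{\,j'-j}/(2rR^2).
\]
Since $|\beta_i|\ne1$, we can choose $j$ and $j'$ so that this exceeds $R^2\ge|x_j|_j^2$. Then for small $s>0$, the point $P_j+s(P_j-P_{j'})$ has a smaller value of $|x|_j$ than $P_j$.

We claim that this point lies in $\overline U$, which is a contradiction. Let $Q\in U$ be close to $P_j$, and so in the same sheet, and put $Q'=Q+s(Q-P_{j'})$. Then $Q'$ is also close to $P_j$, so any $\delta$-cell containing $Q'$ contains $P_j$. It then contains $P_{j'}$, and by convexity it contains $Q$, which is impossible. So $Q'\in U$, and the claim follows by letting $Q$ tend to $P_j$.\qed
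\end{proof}

\begin{proof}[of Proposition~\ref{prop:neg}]
Fix an integer $R$ at least the norm of $1\in V$, so that $|T^j|_j\le R$ for all $j$. By~\eqref{eq:rec} and~\eqref{eq:patterns}, there are a syndetic set $J\subseteq q\Z$ and points $P_j=(T^j,y_j)\in\Lambda$, $j\in J$, with finitely many $0$-patterns. By van der Waerden's theorem, every interval of some fixed length contains an arithmetic progression of $r+1$ elements of $J$ with the same pattern. So there are $s\ge1$ and a set $J'\subseteq J$ with a single pattern such that $J'$ contains $\{a,a+s,\ldots,a+rs\}$ for arbitrarily negative $a$.

We claim that the differences $P_j-P_{j'}$ with $j,j'\in J'$ span $Y$. Since $v$ is pure, the elements $T^{is}(T^s-1)$ with $0\le i<r$ form a basis of $\Q[T]/(f)$. So they generate a group containing $N_1\Z[T]$ for some $N_1\ge1$. Multiplying by $T^a$ and letting $a\to-\infty$, we see that the differences $T^j-T^{j'}$ generate a group containing $N_1\Gamma$. Put $\Lambda_0=\Lambda-\Lambda$. Then the differences $P_j-P_{j'}$, together with $\Z^k$, generate a group containing $N_1\Lambda_0$.

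The group $\Lambda_0$ has rank $r+k$ and spans $V\times\R^k$. So if the claim failed, some linear form $\psi$ with rational values on $\Lambda_0$ would vanish on the differences but not on $Y$. But then $\psi(\Lambda_0)\subseteq\psi(\Z^k)/N_1$ is discrete. As $Y$ lies in the closure of $\Lambda_0$, the form $\psi$ vanishes on $Y$ after all. This proves the claim.

Thus $\conv\{P_j:j\in J'\}$ has an interior point $Q$ relative to the common sheet. Fix $j\in J'$. For small $\varepsilon>0$, the point $P_j+\varepsilon(P_j-Q)$ lies in some cell $C^0_{A,m}$ by Lemma~\ref{lem:cover}, and this cell contains $P_j$. It therefore contains every $P_{j'}$ with $j'\in J'$, and hence a neighborhood of $Q$ in the sheet. By convexity it contains a neighborhood of $P_j$ in the sheet.

The sheet projects onto $V\times\R^{k_A}$, so the point $(T^j,(y_j)_A+m)\in\Lambda_A$ is interior to $K_A$. Since $T^j\in\Gamma'\subseteq\Gamma_A$, this contradicts Lemma~\ref{lem:chart}(ii).\qed
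\end{proof}

\section*{Appendix}
\appendix
\section{Additional Proofs}

The first two proofs use the following theorem of Evertse~\cite[Theorem 1]{Eve}. Let $\K$ be a number field, and let $\Sigma$ be a finite set of places containing the archimedean ones. Normalize the absolute values so that $H(x)=\prod_w\max_i|x_i|_w$ is the absolute projective height. Fix $t\ge1$ and $C>0$. Then only finitely many points of $\mathbb P^t(\K)$ have $\Sigma$-integral coordinates $x_0,\ldots,x_t$ such that $\sum_ix_i=0$, no nonempty proper subsum vanishes, and
\begin{equation}\label{eq:evertse}
\prod\nolimits_{w\in\Sigma}\prod\nolimits_i|x_i|_w\le C\,H(x)^{1/2}.
\end{equation}
If all the $x_i$ are $\Sigma$-units, then \eqref{eq:evertse} holds with $C=1$.

\subsection{Proof of Lemma~\ref{lem:coincide}}

Write $v'_m=\sum_jc'_j(\beta'_j)^m$. Put $a=\prod_i|\beta_i|$ and $a'=\prod_j|\beta'_j|$. These are positive integers, and $a\ge2$. Let $\Nm(x)=\prod_ix(\beta_i)$, a nonconstant polynomial function on $V$. Suppose that $\Nm(\gamma)\ne0$ and that
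\[
\sum\nolimits_ic_i\gamma(\beta_i)\beta_i^n-b-\sum\nolimits_jc'_j(\beta'_j)^m=0
\]
along a sequence of pairs $(n,m)$ with $n$ increasing. Partition the nonzero terms into minimal vanishing subsums. All these terms are $\Sigma$-units for a fixed $\Sigma$. By Evertse's theorem we can pass to a subsequence on which the partition is fixed and terms in the same subsum have constant ratios.

Since $v$ is pure, a term of the first sum cannot share a subsum with another such term or with $b$. So it shares one with a term of the last sum, and the values of $m$ are distinct. The same restriction then applies to the terms of the last sum. Hence the terms of the two sums are equal in pairs. Multiplying these equations gives
\[
|\Nm(\gamma)|=c\,(a')^m/a^n,\qquad\text{where }c=\prod\nolimits_j|c'_j|\Big/\prod\nolimits_i|c_i| .
\]
Comparing two solutions shows that $a$ and $a'$ are multiplicatively dependent, so they generate a discrete subgroup $\Delta$ of $\R_{>0}$.

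If $a$ and $a'$ are dependent, take $\Omega=\{x:|\Nm(x)|\notin c\Delta\cup\{0\}\}$. Otherwise take $\Omega=\{x:\Nm(x)\ne0\}$. In both cases $\Omega$ is open and dense. It is invariant because $|\Nm(Tx)|=a|\Nm(x)|$.\qed

\subsection{Proof of Lemma~\ref{lem:short}}

Suppose that for infinitely many $n$ there are $a\ne0$ and $m\in\Z$ with $|a|,|m|<\exp(c_0n)$ and
\[
\sum\nolimits_ic_i\,a(\beta_i)\beta_i^n-m=0 .
\]
The polynomial $a(T)$ has degree less than $r$, so some $a(\beta_i)$ is nonzero. Take a minimal vanishing subsum of nonzero terms, and let $x$ be its vector of terms. It has at least two entries.

Choose $\Sigma$ so that all $c_i$ and $\beta_i$ are $\Sigma$-units. The numbers $a(\beta_i)$ and $m$ are algebraic integers of height $O(\exp(c_0n))$. So the left side of~\eqref{eq:evertse} is $O(\exp((r+1)c_0n))$. Put $\beta_0=1$, and let $h$ be the least height of a ratio $\beta_i/\beta_j$ with $0\le i<j\le r$. None of these ratios is a root of unity, so $h>1$. Taking the ratio of two entries of $x$ gives $H(x)\gg h^n\exp(-2c_0n)$. If $(2r+4)c_0<\log h$, then \eqref{eq:evertse} holds while $H(x)\to\infty$. This contradicts Evertse's theorem.\qed

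\subsection{Proof of Lemma~\ref{lem:freq}}

The lattice $\{(a,a\cdot g):a\in\Z^r\}\subseteq\R^{r+1}$ has rank $r$, and its nonzero vectors have norm at least $B^2/\eta$. Take a reduced basis $b_1,\ldots,b_r$. The dual basis, in the span of the lattice, satisfies $|b_i^*|\ll1/|b_i|$. Write $b_i^*=(-e_i,\theta_i)$ with $e_i\in\R^r$ and $\theta_i\in\R$. Pairing with $(a,a\cdot g)$ shows that the vectors $m_i=\theta_ig-e_i$ form a basis of $\Z^r$.

(i) Let $\alpha^0$ lie in the middle third of the interval. Write $t-\alpha^0g\equiv\sum_is_im_i\pmod{\Z^r}$ with $s_i\in[0,1)$. Then $\alpha^1=\alpha^0+\sum_is_i\theta_i$ satisfies $\alpha^1=\alpha^0+O(\eta)$ and $\alpha^1g\equiv t+O(\eta)$. Both statements survive a change of $\alpha^1$ by at most $\eta/|g|$.

(ii) Put $D=B^{r+5}$ and $\mu=2B^3\eta$. In the middle third of each interval choose $\alpha^0$ with
\begin{equation}\label{eq:dioph}
\|m\alpha^0\|\ge B^{-r-7}\qquad\text{for }1\le m\le D .
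\end{equation}
This is possible because the excluded set has measure at most $2B^{-2}$. Form $\alpha^1$ as in (i) with $t=0$. Then let $\alpha=\alpha^1+\sum_it_i\theta_i$, where the $t_i$ are independent and uniform in $\{1,\ldots,M_i\}$ and $M_i=\lfloor\eta|b_i|\rfloor\ge B^2$. Doing this independently in the $k$ intervals gives $\alpha_1,\ldots,\alpha_k$ with
\[
\alpha_s=\alpha_s^0+O(\eta),\qquad \alpha_sg=n_s+O(\eta),
\]
where $n_s\in\Z^r$ is a fixed vector plus $\sum_it_im_i$.

Call an integer $x$ \textit{resonant} if for each $i$ there is a positive integer $q_i\le B$ with $\|q_ix\theta_i\|\le B^2\mu/M_i$. Suppose that this fails for some $i$. We claim that $t_ix\theta_i$ falls in any given arc of length $2\mu$ with probability $O(1/B)$; this is a form of Vinogradov's lemma.

If $\|qx\theta_i\|>2\mu$ for all $1\le q\le B$, then at most one of any $B$ consecutive values of $t_i$ hits the arc. Otherwise $\omega=\|qx\theta_i\|$ lies in $(B^2\mu/M_i,\,2\mu]$ for some $q\le B$. Along a residue class modulo $q$, the point $t_ix\theta_i$ moves in steps of size $\omega$. It passes through the arc at most $2M_i\omega/q+2$ times, with at most $4\mu/\omega$ hits each time. The total number of hits is at most $8M_i\mu+8q\mu/\omega\ll M_i/B$, which proves the claim.

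So if $k>C+3$, then with probability tending to $1$ as $B\to\infty$,
\begin{equation}\label{eq:event1}
\text{every $x$ with $|x|\le B^3|g|$ and $\max\nolimits_s\|x\alpha_s\|\le\mu$ is resonant.}
\end{equation}
Next, let $l\le B$ be prime and let $a$ be nonzero modulo $l$. The probability that $l$ divides $a\cdot n_s$ is at most $1/l+B^{-2}\le3/(2l)$. For large $k$ we have $\sum_ll^r(3/(2l))^k<1/2$. So with probability more than $1/2$,
\begin{equation}\label{eq:event2}
\text{for all primes $l\le B$ and all $a\in\Z^r$, if $l\mid a\cdot n_s$ for all $s$ then $a\in l\Z^r$.}
\end{equation}
Fix a choice satisfying both~\eqref{eq:event1} and~\eqref{eq:event2}.

Moving $\alpha_s$ by at most $\eta/|g|$ changes $x\alpha_s$ by at most $B^3\eta$. So it suffices to prove that every $x$ as in~\eqref{eq:event1} has the required form. Put $q=\prod_iq_i\le B^r$. Then $qx\theta_i=s_i+O(B^{r+4}/|b_i|)$ with $s_i\in\Z$. The vector $\sum_i\theta_ib_i$ is the orthogonal projection of $(0,1)$ onto the span of the lattice, whose normal is $(g,-1)$. So it equals $(0,1)+O(1/|g|)$. Hence
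\[
(a,a\cdot g):=\sum\nolimits_is_ib_i=(0,qx)+O(B^{r+4}).
\]
That is, $qx=a\cdot g+m$ with $|a|,|m|\le D$. It follows that
\[
\|m\alpha_s^0\|\le q\mu+O(D\eta)=O(B^{-r-11}),
\]
and so $m=0$ by~\eqref{eq:dioph}. Then $x\alpha_s=a\cdot n_s/q+O(D\eta)$, which gives $\|a\cdot n_s/q\|<1/q$. Thus $q$ divides $a\cdot n_s$ for all $s$. The prime factors of $q$ are at most $B$, so repeated use of~\eqref{eq:event2} gives $a\in q\Z^r$. Therefore $x=(a/q)\cdot g$, as required.\qed

\subsection{Proof of Lemma~\ref{lem:borel}}

Let $A$ be a full component, and suppose that $W_A$ has nonempty interior for one set of choices. Then $K_A$ is full-dimensional. So an affine function of $(x,y)$ over $\sR$ that is finite at all lifts in $A$ has finite coefficients. It follows that the thin vectors are exactly the combinations of the chosen ones with coefficients in $\Z$.

Any other set of choices therefore replaces $y$ by $Uy+\lambda(x)$, where $U\in\mathrm{GL}_{k_A}(\Z)$ and $\lambda$ is affine with finite coefficients. Over $\gamma\in\Gamma_A$, the points of $\Lambda_A$ are exactly the points $(\gamma,\st y)$ coming from points of $A$ with $z$ integral and $y$ finite. So the standard parts of these substitutions carry the sets $K_A$, the windows, the sheets and the cells to their counterparts, and they preserve $x$. Thus the set of essential components and the quantities $\rho_\delta$ and $\tau_R$ do not depend on the choices.

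For measurability, note that a first-order condition on fixed sequences holds on a clopen set of ultrafilters. We show that all the choices can be drawn from a countable list of sequences that does not depend on $p$.
\begin{itemize}
\item A component is spanned by the lifts of a finite subset of $\Gamma\cap\Omega$. The coordinates $(z',z'')$ can be computed from this subset, term by term, by a fixed rule.
\item For an essential component, let $C$ be an integer such that the chosen thin vectors satisfy~\eqref{eq:thin}. Take a finite set $X$ as in~\eqref{eq:wide}, large enough that $P_X\cap\{|x|\le1\}$ contains a ball of positive real radius. The integral $w$ that satisfy~\eqref{eq:thin} with $\conv X$ in place of $M_A$ then form a finite set, which contains the chosen vectors. So each chosen vector is determined, term by term, by $X$, by $C$, and by its position in this set in lexicographic order.
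\item The functions $\ell$ may be taken to interpolate $w\cdot z'$ at lifts lying over an affine basis of $V$.
\end{itemize}

Whether a finite list of such data is a valid choice at $p$ is a countable Boolean combination of clopen conditions. Indeed, in~\eqref{eq:irred} it suffices to consider rational $\varepsilon$ and subspaces spanned by lifts. Thinness can be tested on finite sets of lifts, and maximality is~\eqref{eq:wide}. Membership of a given $\gamma$ in $\Gamma_A$ is a clopen condition. The window has an interior point exactly when it contains the vertices of a full-dimensional rational simplex. A component is inessential exactly when no data from the list show it to be essential.

Finally, fix the data and the value of $N$, and restrict to the Borel set of $p$ on which they are valid. The sets $K_A$ and $G$ are closures of countable families of points that are Borel functions of $p$. The subspace $Y$ is the span of the sufficiently short vectors of $\Lambda-\Lambda$, and every sheet passes through a point of $\Lambda$. Hence the sheets and cells form countable families of closed subsets of a Euclidean space that depend measurably on $p$. The number $\rho_\delta$ is an infimum over the countable set $\Lambda$. The condition $\tau_R\le t$ is a countable combination of statements that finitely many such closed sets intersect. So both functions are Borel.\qed

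\end{document}
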